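# Coverage of CAOS from the Smallest Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Aggregation of One-Shot Predictors (CAOS) uses the same labeled examples as references and as calibration data. Waldron (2026) proved that it nevertheless has marginal coverage $1-\alpha$, by building a full conformal predictor and showing that its prediction sets lie inside those of CAOS. We give a direct proof that needs no second predictor and no conformal validity theorem. Hold out each of the $n+1$ examples in turn, and take the run of CAOS with the smallest threshold. Every calibration example that passes this threshold is covered in its own run. Averaging over the runs finishes the proof.

## 1. Introduction

When labels are scarce, it is costly to reserve some of them for calibration. CAOS (Waldron, 2026) avoids this cost. Every labeled example defines a one-shot predictor, a candidate label is scored by the $k$ predictors that support it best, and the threshold is calibrated on the same examples by leaving out one at a time.

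The test example is then scored against $n$ references, and each calibration example against only $n-1$. These scores need not be exchangeable, so the usual rank argument does not apply to them. Waldron's proof introduces a full conformal version of CAOS, whose scores are exchangeable. It uses three lemmas and a corollary to transfer the full conformal coverage theorem back to CAOS.

This raises a question: *can the coverage of CAOS be read off from the algorithm itself, without first restoring exchangeability of the scores?*

It can, by comparing CAOS with other runs of CAOS. We (i) prove the coverage theorem from one chain of three inequalities, each immediate from a definition; (ii) show by example that this chain does not factor through full conformal coverage; and (iii) check that the resulting bound is attained.

## 2. Related Work

The method and the theorem are due to Waldron (2026), whose proof is the only earlier one we know. The observation that extra references can only lower a CAOS score is also from that paper, and it is the first of our three inequalities. The rest of that proof relies on the validity of full conformal prediction (Vovk et al., 2005; Angelopoulos et al., 2024). Similar reuse of nearest-neighbor references for calibration has been evaluated empirically by Feng et al. (2026) and Boman (2026).

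For arbitrary scores, plain leave-one-out calibration can undercover. The jackknife+ modifies the prediction set and guarantees $1-2\alpha$ (Barber et al., 2021), and a randomized version guarantees $1-\alpha$ (Gasparin, 2026). These results concern different prediction sets from those of CAOS.

Our last step, which holds out each example in turn and averages, is classical. It appears in learning theory (Haussler et al., 1994), and in the analysis of the jackknife+, which also uses scores with two examples left out. Yang et al. (2026, App. G.4) use it for exchangeable scores, and Bai and Ramdas (2026, Lemma 3.1) use it to characterize validity.

Proofs in conformal risk control bound the calibrated threshold from below by a symmetric function of an augmented sample (Angelopoulos et al., 2022; Cohen et al., 2024). There the lower bound comes from a second calibration, which must then be compared with the first. We instead take the least of the algorithm's own held-out thresholds, which is a lower bound by definition. This choice is the one step we claim as new in the analysis of CAOS.

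## 3. Background

Let $Z_i=(X_i,Y_i)$ for $i=1,\dots,n+1$. The first $n$ examples are labeled data, and $Z_{n+1}$ is the test example. The examples are *exchangeable* if no reordering changes their joint distribution. We write $[n]=\{1,\dots,n\}$ and $N=[n+1]$.

A reference example $Z_\ell$ defines a one-shot predictor $\pi_\ell$, which gives a pair $z=(x,y)$ the nonconformity score

$$
s_{\pi_\ell}(z)=s(z;Z_\ell)\in\mathbb R .
$$

Here $s$ is any fixed measurable function. It need not be nonnegative or symmetric in its two arguments. Tied scores and repeated examples are allowed.

## 4. Method

We recall the algorithm of Waldron (2026). Fix an integer $k$ with $1\le k<n$ and a level $\alpha\in(0,1)$.

**Score aggregation.** Given a set $D$ of at least $k$ reference indices, the CAOS score of $z$ is the sum of its $k$ smallest one-shot scores. Equivalently, it is the smallest sum of $k$ of them:

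$$
S(z;D)=\min_{K\subseteq D,\ |K|=k}\ \sum_{\ell\in K}s_{\pi_\ell}(z). \tag{1}
$$

**Calibration and prediction sets.** Put $r=\lceil(1-\alpha)(n+1)\rceil$. The threshold $\hat q$ is the $r$-th smallest of the $n$ calibration scores $S(Z_i;[n]\setminus\{i\})$, $i\in[n]$. The prediction set is

$$
\hat C_{\mathrm{caos}}(X_{n+1})=\bigl\{y:\ S\bigl((X_{n+1},y);[n]\bigr)\le\hat q\bigr\}. \tag{2}
$$

If $r=n+1$, that is, if $\alpha<1/(n+1)$, we use the standard convention $\hat q=+\infty$. Waldron's notation appendix caps the rank at $n$ in this case. Sec. 6.2 shows that the guarantee $1-\alpha$ then fails, and gives the sharp bound for the capped rule.

**Coverage guarantee.** The following is the main theorem of Waldron (2026).

**Theorem 4.1 (Finite-sample coverage of CAOS).** *If $Z_1,\dots,Z_{n+1}$ are exchangeable, then*

$$
\Pr\bigl(Y_{n+1}\in\hat C_{\mathrm{caos}}(X_{n+1})\bigr)\ \ge\ \frac{r}{n+1}\ \ge\ 1-\alpha .
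$$

## 5. Theory: Coverage from the Smallest Threshold

We show that on every sample, at least $r$ of the $n+1$ examples would be covered if held out. The proof uses no outside result.

### 5.1 The Held-Out Runs

For $j\in N$, let *run $j$* be CAOS with $Z_j$ as the test example and the other $n$ examples as labeled data. Its calibration scores are $S(Z_i;N\setminus\{i,j\})$ for $i\ne j$, and we call its threshold $q_j$. By (2), the run *covers* its test label exactly when

$$
S(Z_j;N\setminus\{j\})\le q_j . \tag{3}
$$

Run $n+1$ is the run in the theorem.

### 5.2 Validity of CAOS

*Proof of Theorem 4.1.* If $r=n+1$, every label is covered, so assume $r\le n$. Fix the sample, and let $m$ be a run with the smallest threshold. At least $r$ calibration scores of run $m$ are at most $q_m$. For each of the corresponding indices $i$,

$$
S(Z_i;N\setminus\{i\})\ \le\ S(Z_i;N\setminus\{i,m\})\ \le\ q_m\ \le\ q_i . \tag{4}
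$$

The first inequality holds because its left side is the minimum (1) over more sets $K$. The second is the choice of $i$, and the third is the choice of $m$. By (3), run $i$ covers. Hence at least $r$ runs cover on every sample.

Each run applies the same algorithm to a fixed reordering of the examples. By exchangeability, all runs therefore cover with the same probability, and

$$
(n+1)\Pr(\text{run } n+1\text{ covers})=\mathbb E[\text{number of runs that cover}]\ \ge\ r. \qquad\square
$$

**Remarks.** Formula (1) is used only for the first inequality in (4). The same proof thus applies to any measurable score that ignores the order of its references and cannot increase when a reference is added. This is the full class described in the remarks closing Sec. 5 of Waldron (2026).

To see what has been removed, consider the earlier argument in condensed form, evaluated only at the true label. It uses the full conformal scores $T_i=S(Z_i;N\setminus\{i\})$ and has four steps.

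1. The vector $(T_1,\dots,T_{n+1})$ is exchangeable, by symmetry of the score.
2. By the conformal rank lemma, $T_{n+1}$ is at most the $r$-th smallest of $T_1,\dots,T_n$ with probability at least $r/(n+1)$.
3. $T_{n+1}$ is the CAOS test score, and every other $T_i$ is at most the corresponding CAOS calibration score.
4. Order statistics are monotone, so the threshold in step 2 is at most $\hat q$.

Step 2 needs its own proof, which passes from an order statistic of $n$ scores to one of $n+1$ scores, and then counts and averages. Our proof keeps that counting and averaging, and the inequality in step 3. The choice of $m$ replaces everything else. The $T_i$ are never compared with one another, and the only property of a threshold that we use is that at least $r$ calibration scores pass it. The earlier argument does give one additional fact, the inclusion of the full conformal set in the CAOS set, but the theorem does not require it.

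## 6. Examples

Neither example is needed for the proof.

### 6.1 A Point That Full Conformal Prediction Misses

Take $n=2$, $k=1$ and $\alpha=1/3$, so that $r=2$. Let $s_{\pi_\ell}(Z_i)$ be the entry in row $i$ and column $\ell$ of

$$
\begin{pmatrix}\cdot&1&4\\ 5&\cdot&2\\ 3&6&\cdot\end{pmatrix}.
$$

The three runs are as follows. The last column is the full conformal threshold at the true label, which here equals $\max_{i\ne j}T_i$.

| Run $j$ | Test score $T_j$ | Calibration scores | $q_j$ | Full conformal threshold |
|:-:|:-:|:-:|:-:|:-:|
| 1 | 1 | 2, 6 | 6 | 3 |
| 2 | 2 | 4, 3 | **4** | 3 |
| 3 | 3 | 1, 5 | 5 | 2 |

Full conformal prediction covers in runs 1 and 2 and misses in run 3. Our argument selects $m=2$ and certifies runs 1 and 3. So (4) can establish coverage where the set inclusion gives no information.

### 6.2 Sharpness and the Capped Quantile

The usual tightness example for conformal prediction also applies to CAOS. Let the inputs be constant, let $(Y_1,\dots,Y_{n+1})$ be a uniformly random ordering of $1,\dots,n+1$, and set $s_{\pi_\ell}(x,y)=y$. Then $S((x,y);D)=ky$.

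Suppose $r\le n$. The $r$-th smallest of $Y_1,\dots,Y_n$ equals $r+1$ if $Y_{n+1}\le r$, and equals $r$ otherwise. So CAOS covers exactly when $Y_{n+1}\le r$. This has probability $r/(n+1)$, and the bound in Theorem 4.1 is attained.

Now suppose the rank is capped at $n$. For $\alpha\ge 1/(n+1)$, which includes all experiments in Waldron (2026), the cap changes nothing. For smaller $\alpha$, the capped rule is CAOS at level $1/(n+1)$, so Theorem 4.1 gives coverage at least $n/(n+1)$. The example has coverage exactly $n/(n+1)<1-\alpha$, so no stronger guarantee holds for that rule.

## 7. Conclusion

The coverage theorem for CAOS follows from one comparison among its held-out runs: an example that passes calibration in the strictest run is covered in its own. Exchangeability is needed only for the data, and only to give all runs the same probability of covering.

## Impact Statement

This note simplifies the analysis of an existing method. The guarantee remains marginal and depends on exchangeable data.

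## References

Angelopoulos, A. N., Barber, R. F., and Bates, S. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.

Angelopoulos, A. N., Bates, S., Fisch, A., Lei, L., and Schuster, T. Conformal risk control. arXiv:2208.02814, 2022.

Bai, T. and Ramdas, A. A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821, 2026.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. Predictive inference with the jackknife+. *The Annals of Statistics*, 49(1):486–507, 2021.

Boman, S. E. Choosing a nonconformity score for conformal classification: an overview and benchmark. arXiv:2605.24983, 2026.

Cohen, K. M., Park, S., Simeone, O., and Shamai, S. Cross-validation conformal risk control. arXiv:2401.11974, 2024.

Feng, B. R., Reich, B. J., Beaglehole, D., Luo, X., Park, D. K., Yoo, S., Huang, Z., Mao, X., Boz, O., and Kim, J. DANCE: Doubly adaptive neighborhood conformal estimation. arXiv:2602.20652, 2026.

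Gasparin, M. Jackknife+: new insights, extensions and merging. arXiv:2612.13491, 2026.

Haussler, D., Littlestone, N., and Warmuth, M. K. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

Waldron, M. CAOS: Conformal aggregation of one-shot predictors. arXiv:2601.05219, 2026.

Yang, Y., Liu, Z., Wang, T., and Li, D. Sequential conformal calibration under recursive selection. arXiv:2610.12937, 2026.
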